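\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\defi}{def}

\title{The $q$-Overlap Threshold of Random $k$-Exact Cover for Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to which clause density $r$ does a random instance of $k$-Exact Cover have two solutions of overlap $q$? We determine this density up to a factor that tends to $1$ as $k\to\infty$, uniformly in $q\in(0,1)$.

The answer is not monotone in $q$. For every $\e>0$ and all sufficiently large $k$, we show that the overlap distribution has discontinuous support whenever $\ln k+\ln\ln k+2\le kr\le(\frac{e}{e-1}-\e)\ln k$. This confirms, for large $k$, a conjecture of Istrate and Negrea. The support has no gap when $kr\le\ln k-\ln\ln k-1$.
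\end{abstract}

\section{Introduction}

Statistical physics predicts that the solutions of many random constraint satisfaction problems split into distant clusters before they disappear. One way to establish such a splitting is to exhibit an overlap that no two solutions have, although smaller and larger overlaps both occur. M\'ezard, Mora and Zecchina \cite{MMZ} (see also \cite{DMMZ}) did this for random $k$-SAT with large $k$, by bounding the threshold for the existence of two solutions at a given distance. Mora and M\'ezard \cite{MM} computed the analogous threshold of random XORSAT by the cavity method.

Istrate and Negrea \cite{IN} began the same program for random $k$-Exact Cover, also called positive 1-in-$k$ SAT, for which the cavity method suggests clustering \cite{RSZ}. Their main theorem gives a first moment upper bound on the $q$-overlap threshold for every $k\ge3$, and an algorithmic lower bound, never above $1/6$, for $k=3$. They conjectured that the overlap distribution has discontinuous support at some densities, and noted that their bounds are too far apart to show it. We know of no later improvement.

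Even for the existence of a single solution, the bounds in the literature leave a gap. For $k=3$ the threshold lies between $0.546$ \cite{KM} and $0.644$ \cite{KSM}. For $k\ge7$, Boufkhad and Dubois \cite{BD} placed it between $(\ln k)/k$ and $(\ln k)^2/k$. Moore \cite{Moore} found it exactly in a different model, in which all variables have the same degree.

We prove upper and lower bounds on the $q$-overlap threshold whose ratio tends to $1$ as $k\to\infty$, uniformly in $q$ (Theorem~\ref{main}). We then prove the conjectured discontinuity for large $k$, and show that it sets in at $kr=\ln k+O(\ln\ln k)$ (Theorem~\ref{gaps}). The main work lies in the lower bound, since the gaps that we find occur above the density $(\ln k)/k$ reached in \cite{BD}. We first construct two approximate solutions by the fragmentation method of \cite{ALWZ,FKNP,PP}. We then show that approximate solutions which survive a few extra random constraints can be replaced by exact ones, with almost the same overlap.

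\section{Preliminaries}

\begin{definition}
A \emph{random instance $\Phi$ of $k$-Exact Cover of density $r>0$} has variables $1,\dots,n$ and $m=\lfloor rn\rfloor$ clauses, which are independent uniform $k$-sets of variables. A \emph{solution} is an assignment $A\in\{0,1\}^n$ with exactly one $1$ in each clause. The \emph{overlap} of $A$ and $B$ is $1-\dist(A,B)/n$, where $\dist$ is the Hamming distance.
\end{definition}

``With high probability'' (w.h.p.) refers to $n\to\infty$ with $k,q,r$ fixed.

\begin{definition}
An overlap $q\in(0,1)$ is \emph{attained} at density $r$ if w.h.p.\ $\Phi$ has two solutions at distance exactly $\lfloor(1-q)n\rfloor$. It is \emph{avoided} if there is a $\delta>0$ such that w.h.p.\ no two solutions have overlap in $[q-\delta,q+\delta]$.
\end{definition}

Each property implies its counterpart in \cite{IN}, where the overlap is prescribed up to $o(1)$. Decreasing $r$ preserves the first property, and increasing $r$ preserves the second.

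In Sections~\ref{sec:up} and~\ref{sec:low} a clause consists of $k$ \emph{slots}, filled with independent uniform variables, and variables are counted with multiplicity. The probability that no clause repeats a variable tends to $e^{-r\binom k2}>0$, and conditioning on this event gives the model above. So statements that hold w.h.p.\ carry over. We use the notation
\[
d=kr,\qquad L=\ln k,\qquad \rho=1-q,\qquad b=k\rho/2,
\]
and $H(s)=-s\ln s-(1-s)\ln(1-s)$, with $0\ln0=0$. We write $o_k(1)$ for a quantity that tends to $0$ as $k\to\infty$, provided $n$ is large enough in terms of $k$. A variable is \emph{isolated} if it lies in no clause. By Chebyshev's inequality, w.h.p.\ the isolated variables make up a fraction $e^{-d}+o(1)$ of any fixed set of linearly many variables.

\begin{definition}
For $b>0$ and $t\ge0$ let
\begin{equation}\label{Gamma}
\Gamma(b,t)=\max_{0\le s\le1}\Big\{s\ln\frac{b^2}{s}-(1-s)\ln\max(et,\,1-s)\Big\}-2tb .
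\end{equation}
Let $\theta(b)$ be the unique root $t$ of $\Gamma(b,t)=0$.
\end{definition}

To see that the root exists, note that $\Gamma$ is continuous and that $\Gamma(b,t)+2tb$ is nonincreasing in $t$. Moreover $\Gamma(b,0)=\ln(1+b^2)>0$, and $\Gamma(b,1/e)\le0$ because $s\ln(b^2/s)\le2s\ln(b/s)\le2b/e$. Hence $\theta$ is well defined and continuous, and
\begin{equation}\label{theta}
0<\theta(b)\le\min\Big\{\frac1e,\frac{\ln(1+b^2)}{2b}\Big\},\qquad
\Gamma(b,t)\le-2b\,(t-\theta(b))\quad\text{for }t\ge\theta(b).
\end{equation}
In particular, $\theta(b)\to0$ as $b\to0$ and as $b\to\infty$.

The expression in braces in \eqref{Gamma} is at most $s\ln(b^2/s)-(1-s)\ln(et)$, with equality if $1-s\le et$. The latter function is largest at $s=\min(1,tb^2)$. Consequently
\begin{align}
\theta(b)&=(\ln b)/b &&\text{if } b\ln b\ge1,\label{large}\\
\Gamma(b,t)&=-\ln(et)-tb(2-b) &&\text{if } 1-et\le tb^2\le1.\label{middle}
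\end{align}
Thus $\theta$ takes its largest value, $1/e$, at $b=e$.

\section{Results}

Define
\[
r_k(q)=\frac1k\,\min\left\{\frac{\ln\frac1{1-q}}{1-\theta\big(k(1-q)/2\big)},\ \ \frac{e}{e-1}\ln k\right\}.
\]

\begin{theorem}\label{main}
For every $\e\in(0,1)$ there is a $k_0$ such that the following holds for all $k\ge k_0$ and all $q\in(0,1)$.
\begin{itemize}
\item[(a)] If $r\ge(1+\e)\,r_k(q)$, then overlap $q$ is avoided.
\item[(b)] If $r\le(1-\e)\,r_k(q)$, then overlap $q$ is attained.
\end{itemize}
\end{theorem}

For fixed $q$ the threshold is thus asymptotic to $\frac1k\ln\frac1{1-q}$. Since $k_0$ does not depend on $q$, the theorem also covers overlaps close to $1$, where the curve is not monotone. In units of $(\ln k)/k$, the threshold is asymptotically $\frac e{e-1}$ at $1-q=2e/k$, falls to $1$ at $1-q=4/(k\ln k)$, and is again $\frac e{e-1}$ at $1-q=k^{-2}$. This dip produces a gap in the set of overlaps.

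\begin{theorem}\label{gaps}
\begin{itemize}
\item[(a)] Let $k\ge3$ and $e^{-kr}>2r$, as is the case when $kr\le\ln k-\ln\ln k-1$. Then w.h.p.\ the distances between solutions form a set of consecutive integers.
\item[(b)] Let $\e>0$, let $k$ be sufficiently large in terms of $\e$, and let
\[
\ln k+\ln\ln k+2\le kr\le\Big(\frac e{e-1}-\e\Big)\ln k .
\]
Then the overlaps $1-2e/k$ and $1-k^{-2}$ are attained, while the intermediate overlap $1-4/(k\ln k)$ is avoided.
\item[(c)] Let $c_1=1/(1-\theta(1))\approx1.386$. There is a $c_2>c_1$ such that, for each $c\in(c_1,c_2)$ and all sufficiently large $k$, there are at least two gaps at density $r=c(\ln k)/k$. That is, there are $q_1<\dots<q_5$ such that $q_1,q_3,q_5$ are attained and $q_2,q_4$ are avoided.
\end{itemize}
\end{theorem}

Theorem~\ref{gaps} is proved in Section~\ref{sec:rem}, which also contains an improvement of the lower bound of \cite{IN} for $k=3$.

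\section{Proof of the upper bound (Theorem~\ref{main} (a))}\label{sec:up}

The bound in \cite{IN} counts pairs of solutions. We classify the pairs by the fraction $s$ of clauses on which the two solutions differ. For each $s$ we count either the pairs or only their differences, whichever gives the better bound.

\begin{lemma}\label{first}
Let $k\ge3$ and $\vartheta=1-2/k-L/d$. Each of the following conditions implies that $q$ is avoided:
\begin{itemize}
\item[(i)] $e^{-d}+2r<\rho$;
\item[(ii)] $d\,(1-2/k-b/2)>\ln(ek/b)$;
\item[(iii)] $\vartheta>0$ and $d\,\Gamma(b,\vartheta)<-3$;
\item[(iv)] $\vartheta>0$ and $d\ln(e\vartheta)>1$.
\end{itemize}
\end{lemma}

\begin{proof}
A solution gives the value $1$ to at most $m$ non-isolated variables. So w.h.p.\ all distances between solutions are at most $(e^{-d}+2r+o(1))n$, which proves (i).

Identify assignments with subsets of $[n]$. Consider pairs with
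\[
|A\cap B|=\alpha n/k,\qquad |A\setminus B|=\beta_1n/k,\qquad |B\setminus A|=\beta_2n/k,\qquad \beta_1+\beta_2=2b .
\]
A clause satisfied by both assignments is either \emph{shared}, with one slot in $A\cap B$, or \emph{split}, with one slot in $A\setminus B$ and one in $B\setminus A$. Its other slots lie outside $A\cup B$. Suppose that $sm$ clauses are split. There are polynomially many choices of $(\alpha,\beta_1,\beta_2,s)$. We say that a count has \emph{exponent} at most $x$ if its expectation is at most $e^{xn/k+o(n)}$.

First count the possible differences $(A\setminus B,B\setminus A)$. There are at most $\exp(\frac nk\,2b\ln\frac{ek}b)$ candidates. Put $\kappa=1-2/k$. A clause misses both sets with probability at most $e^{-2b\kappa}$, and has exactly one slot in each with probability at most $b^2e^{-2b\kappa}$. So the exponent is at most
\begin{equation}\label{diff}
2b\ln\frac{ek}b+d\big[H(s)+s\ln b^2-2b\kappa\big]
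\le 2+d\Big[s\ln\frac{b^2}s-(1-s)\ln(1-s)-2\vartheta b\Big],
\end{equation}
where we used $x\ln(ek/x)\le xL+1$. Since $H(s)+s\ln b^2\le\ln(1+b^2)\le b^2$, condition (ii) makes the left side negative, uniformly in $s$.

Next count the pairs themselves. A clause is shared with probability at most $\alpha e^{-(\alpha+2b)\kappa}$, and split with probability at most $b^2e^{-(\alpha+2b)\kappa}$. The exponent is at most
\begin{multline}\label{pairs}
3+d\big[H(s)+s\ln b^2+(1-s)\ln\alpha-\vartheta(\alpha+2b)\big]\\
\le3+d\Big[s\ln\frac{b^2}s-(1-s)\ln(e\vartheta)-2\vartheta b\Big],
\end{multline}
because for $\vartheta>0$ the best $\alpha$ is $(1-s)/\vartheta$. For every $s$, the smaller of \eqref{diff} and \eqref{pairs} is at most $3+d\,\Gamma(b,\vartheta)$. Conditions (ii) and (iii) persist in a neighbourhood of $b$, so Markov's inequality proves both cases.

Finally, the number of solutions of size $\alpha n/k$ has exponent at most $1+d(\ln\alpha-\vartheta\alpha)\le1-d\ln(e\vartheta)$. Under (iv) there is w.h.p.\ no solution at all.
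\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} (a)]
We may assume that $r=(1+\e)r_k(q)$. If $d=(1+\e)\frac e{e-1}L$, then for large $k$ the difference $\vartheta-1/e$ exceeds a positive constant, and (iv) holds. Otherwise $d=(1+\e)\ln(1/\rho)/(1-\theta(b))$, and there are three cases.

If $b\le\e/4$, then $\ln(1/\rho)\ge L$. For large $k$ we get $d(1-2/k-b/2)\ge(1+\e/2)\ln(1/\rho)>\ln(2e/\rho)$, which is (ii).

If $\e/4\le b\le L^2$, then $\ln(1/\rho)=(1+o_k(1))L$, and so $d(\vartheta-\theta(b))=(\e+o_k(1))L$. Condition (iii) follows from \eqref{theta}.

If $b\ge L^2$, put $t=\ln(1/\rho)\le L$ and lower the density so that $d=(1+\e)t$. For large $k$,
\[
\rho-e^{-d}=\rho(1-e^{-\e t})\ge\frac{2L^2}k\cdot\frac{\e t}{1+L}>\frac{4t}k\ge2r,
\]
which is (i).
\end{proof}

\section{Proof of the lower bound (Theorem~\ref{main} (b))}\label{sec:low}

We view a pair $\sigma=(A,B)$ as a point of $\Omega=(\{0,1\}^2)^n$, so that each variable has a value $\sigma(v)\in\{00,10,01,11\}$. Distances in $\Omega$ are Hamming distances on $2n$ bits. For a tuple $y$ of variables let $\sigma(y)=\sum_i\sigma(y_i)\in\mathbb Z^2$.

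\begin{definition}
The clauses of $\Phi$ are called \emph{ordinary} and have \emph{demand} $11$. A \emph{test} is a random clause whose demand is $10$ or $01$, each with probability $1/2$. Fix a sequence of independent tests, and let $\Phi_N$ consist of $\Phi$ and the first $\lfloor n/N\rfloor$ of them.

A pair $\sigma$ \emph{meets} a clause $a$ if $\sigma(a)$ equals the demand of $a$. It is a \emph{packing} of an instance if $\sigma(a)$ is at most the demand, in both coordinates, for every clause $a$. The \emph{deficit} $\defi(\sigma)$ of a packing is the number of pairs (clause, coordinate) where the inequality is strict.
\end{definition}

A packing of deficit $0$ is a pair of solutions of $\Phi$. Put $N_0=k^{14}$ and $n_0=\lfloor n/L^2\rfloor$. The lower bound rests on two propositions.

\begin{proposition}\label{approx}
Fix $\e,b_0\in(0,1)$ and let $k$ be sufficiently large. Let $b\in[b_0,1/b_0]$, $d=(1-\e)L/(1-\theta(b))$ and $\ell_1=\lfloor(b/k-k^{-4})n\rfloor$. For all large $n$, with probability at least $1/2$, the instance $\Phi_{N_0}$ has a packing $(A,B)$ of deficit at most $n/N_0^{15}$ which vanishes outside $[n_0]$ and satisfies $|\dist(A,B)-2\ell_1|\le n/N_0$.
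\end{proposition}

\begin{proposition}\label{repair}
Let $k$ be sufficiently large, let $d\le2L$, and let $\Q=\Q(n)\subseteq\Omega$ be deterministic. Suppose that for all large $n$, with probability at least $1/2$, the instance $\Phi_{N_0}$ has a packing in $\Q$ of deficit at most $n/N_0^{15}$. Then w.h.p.\ $\Phi$ has a pair of solutions within distance $3n/N_0$ of $\Q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main} (b)]
By \eqref{theta} we can choose $b_0\le1/e$ so that $\theta(b)\le\e/2$ outside $[b_0,1/b_0]$.

Let $b\in[b_0,1/b_0]$ and $d=(1-\e/2)L/(1-\theta(b))$, so that $d<2L$. Apply Proposition~\ref{approx} with $\e/2$. Then apply Proposition~\ref{repair} to the set of pairs that have the last two properties in Proposition~\ref{approx}. W.h.p.\ we obtain solutions $A,B$ with
\[
0\le\lfloor\rho n\rfloor-\dist(A,B)\le3k^{-4}n,
\]
such that all but $3n/N_0$ of the variables outside $[n_0]$ have value $00$. W.h.p.\ at least $n/(2k^2)$ variables outside $[n_0]$ are isolated. Changing the right number of them from $00$ to $10$ makes the distance exactly $\lfloor\rho n\rfloor$. As $\ln(1/\rho)=(1+o_k(1))L$, the theorem follows for these $b$.

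The case $b=e$ shows that $\Phi$ is w.h.p.\ satisfiable whenever $d\le(1-\e/2)\frac e{e-1}L$. Now let $b\notin[b_0,1/b_0]$ and $r\le(1-\e)r_k(q)$. Then $\Phi$ is w.h.p.\ satisfiable, and $d<\ln(1/\rho)$. So w.h.p.\ more than $\rho n$ variables are isolated, and we flip $\lfloor\rho n\rfloor$ of them in any solution.
\end{proof}

\subsection{Approximate solutions: proof of Proposition~\ref{approx}}

We regard a variable as the set of clauses that contain it, so that a solution becomes a partition of the clauses. We use the following consequence of the minimal fragment argument of Park and Pham \cite{PP}, which builds on \cite{ALWZ,FKNP}. We include the proof because we need unequal weights. Write $p^J=\prod_{x\in J}p_x$.

\begin{lemma}\label{frag}
Let $X$ be a finite set, $R$ a positive integer, and $0<p_x<1/(16R)$ for $x\in X$. Let $S$ be a random subset of $X$ with $|S|\le\ell$ and $\Pr[J\subseteq S]\le p^J$ for all $J\subseteq X$. Let $Y$ contain each $x$ independently with probability at least $16Rp_x$. Then, with probability at least $1-R\,2^{-\ell/2^R}$, some possible value of $S$ has at most $\ell/2^R$ elements outside $Y$.
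\end{lemma}

\begin{proof}
We may assume that $Y\supseteq Y_1\cup\dots\cup Y_R$, where the $Y_i$ are independent and contain each $x$ independently with probability $16p_x$. Let $\mathcal H_0$ be the family of possible values of $S$. Suppose that $\mathcal H_{i-1}$ is given and that its members have size at most $\ell'=\ell/2^{i-1}$. Take the inclusion-minimal members of $\{S'\setminus Y_i:S'\in\mathcal H_{i-1}\}$. Put those of size at most $\ell'/2$ in $\mathcal H_i$, and the others in $\mathcal U_i$.

Let $y$ be a value of $Y_i$, let $T$ belong to the resulting $\mathcal U_i$, and put $Z=y\cup T$. Then $\Pr[Y_i=y]\,p^T\le4^{-\ell'}\Pr[Y_i=Z]$. The set $Z$ contains a member $S_Z$ of $\mathcal H_{i-1}$, which we choose as a function of $Z$. Since $S_Z\setminus y\subseteq T$, minimality gives $T\subseteq S_Z$. Hence each $Z$ arises from at most $2^{\ell'}$ pairs $(y,T)$, and $\E\sum_{T\in\mathcal U_i}p^T\le2^{-\ell'}$.

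If $\mathcal H_R$ is nonempty, the conclusion holds. Otherwise every value of $S$ contains a member of some $\mathcal U_i$, so $\sum_i\sum_{T\in\mathcal U_i}p^T\ge1$. Markov's inequality completes the proof.
\end{proof}

In the rest of this subsection, implicit constants and $o_k(1)$ terms depend only on $\e$ and $b_0$. Write $\theta=\theta(b)$, let $s$ attain the maximum in $\Gamma(b,\theta)$, and put
\[
w_0=1/\theta,\qquad w_1=b/s,\qquad h_i=\ln w_i-\theta w_i .
\]
Both $\theta$ and $s$ are bounded away from $0$, the latter because $H(s)+2s\ln b\ge2\theta b$. Also $h_0=-\ln(e\theta)\ge0$. For both choices of $\mu\in\{(1-s)h_0,\ -(1-s)\ln(1-s)\}$ we have
\begin{equation}\label{corners}
\mu+2sh_1+s\ln s\ge0\qquad\text{and}\qquad\mu+sh_1\ge0 .
\end{equation}
The first inequality follows from $\Gamma(b,\theta)=0$. It implies the second because $\mu\ge0\ge s\ln s$.

\paragraph{A random pair of partitions.}
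Condition on the demands of the tests. Set
\[
D_i=\lfloor d/w_i\rfloor,\qquad m_1=\ell_1D_1,\qquad \ell_0=\lfloor(m-m_1)/D_0\rfloor,\qquad \bar m=\ell_0D_0+m_1 .
\]
Then $D_i=\Theta(L)$, $0\le\ell_i=O(n/k)$ and $0\le m-\bar m<D_0$. The ratio $s'=m_1/\bar m$ equals $s+o_k(1)$.

A \emph{block} is a set of clause indices with a label from $\{11,10,01\}$. Define a random set $S$ of blocks in three steps.
\begin{enumerate}
\item Partition the first $\bar m$ ordinary clauses uniformly into $\ell_0$ blocks of size $D_0$ labelled $11$ and $\ell_1$ blocks of size $D_1$ labelled $10$.
\item Partition the union of the $10$-blocks afresh, uniformly, into $\ell_1$ blocks of size $D_1$ labelled $01$.
\item For $\tau\in\{10,01\}$, add the tests of demand $\tau$ to distinct $\tau$-blocks by a uniform injection.
\end{enumerate}
Let $X$ be the set of blocks that can occur in $S$. For a block $x$ with $|x|$ clauses let
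\[
p_x=k^{-\e/2}\,n\,e^{-d}(k/n)^{|x|}.
\]

\begin{lemma}\label{spread}
$\Pr[J\subseteq S]\le p^J$ for every $J\subseteq X$.
\end{lemma}

\begin{proof}
Assume that the probability is positive. Let $J$ have $j_0,j_1,j_2$ blocks labelled $11,10,01$, containing $t\le|J|$ tests altogether. By symmetry assume $j_2\le j_1$. Put $U_0=j_0D_0$, $U_1=j_1D_1$ and $U_2=j_2D_1$. With $(x)_j$ denoting the falling factorial, the three steps give
\[
\Pr[J\subseteq S]\le\frac{(\ell_0D_0!)^{j_0}(\ell_1D_1!)^{j_1}}{(\bar m)_{U_0+U_1}}\cdot\frac{(\ell_1D_1!)^{j_2}}{(m_1)_{U_2}}\cdot\Big(\frac e{\ell_1}\Big)^t .
\]
We have $e/\ell_1=O(k/n)$. From $e^d=k^{1-\e}e^{\theta d}$ and Stirling's formula,
\[
\frac{\ell_i\,D_i!\,\bar m^{-D_i}}{n\,e^{-d}(k/n)^{D_i}}\le k^{-\e+o_k(1)}e^{-D_i(1+h_i)} .
\]
Also $\ln\big((x)_j/\bar m^j\big)\ge\bar m\int_0^{j/\bar m}\ln(x/\bar m-y)\,dy$ for $j\le x$. With $u_i=U_i/\bar m$, these estimates yield
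\begin{equation}\label{ratio}
\Pr[J\subseteq S]/p^J\le k^{-(\e/2-o_k(1))|J|}\,e^{-\bar mF(u)},
\end{equation}
where
\[
F(u)=u_0(1+h_0)+(u_1+u_2)(1+h_1)+\int_0^{u_0+u_1}\ln(1-y)\,dy+\int_0^{u_2}\ln(s'-y)\,dy .
\]
The point $u$ lies in the prism $0\le u_0\le1-s'$, $0\le u_2\le u_1\le s'$, on which $F$ is concave. The values at the six vertices are
\[
\begin{array}{c|c|c}
(u_1,u_2)&u_0=0&u_0=1-s'\\\hline
(0,0)&0&(1-s')h_0-s'\ln s'\\
(s',0)&s'h_1-(1-s')\ln(1-s')&(1-s')h_0+s'h_1\\
(s',s')&2s'h_1+s'\ln s'-(1-s')\ln(1-s')&(1-s')h_0+2s'h_1+s'\ln s'
\end{array}
\]
The first row is nonnegative. By \eqref{corners} the other four entries are at least $-o_k(1)$, and there $u_1=s'$ is bounded away from $0$. By concavity, $F(u)\ge-o_k(1)\,u_1$ on the whole prism. Since $U_1=O(L|J|)$, the right side of \eqref{ratio} is at most $1$ for large $k$.
\end{proof}

\paragraph{Finding the blocks among the variables.}
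Expose the variables $v=1,\dots,n_0$ in turn. Variable $v$ occupies each slot that is still free independently with probability $1/(n-v+1)$. Give it also an independent uniform label from $\{11,10,01\}$. Say that $v$ \emph{realizes} a block $x$ if it has the label of $x$, occupies exactly one slot in each clause of $x$, and occupies no other slot.

Call a clause \emph{crowded} once more than $k/L$ of its slots are occupied. If $x$ contains no crowded clause, then given the past, $v$ realizes $x$ with probability at least
\[
\frac13\Big(\frac{k(1-1/L)}n\Big)^{|x|}\Big(1-\frac1{n-n_0}\Big)^{k(m+n/N_0)}\ \ge\ \pi_x:=c_0\,e^{-d}(k/n)^{|x|},
\]
for a constant $c_0>0$, since $|x|=O(L)$. The case $v=1$ shows that $\sum_x\pi_x\le1$, and that $\sum_{x\ni a}\pi_x\le k/n$ for each clause $a$. Using extra randomness, we can therefore define $\xi_v\in X\cup\{*\}$ with two properties:
\begin{itemize}
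\item given the past, $\xi_v=x$ with probability $\pi_x$ for every $x\in X$, so the $\xi_v$ are independent;
\item if $\xi_v$ is a block with no currently crowded clause, then $v$ realizes it.
\end{itemize}
A given clause ever becomes crowded with probability at most $(e/L)^{k/L}\le2^{-k/L}$, and there are fewer than $n$ clauses. By Markov's inequality, with probability at least $0.9$, at most $10kn2^{-k/L}$ of the $\xi_v$ contain a crowded clause.

Let $Y$ be the set of blocks among the first $K$ terms of the sequence $(\xi_v)$, extended by independent copies, where $K$ is an independent Poisson variable of mean $n_0/2$. W.h.p.\ $K\le n_0$. As $n\pi_x\to0$, each block $x$ lies in $Y$ independently with probability at least $n_0\pi_x/4$. For $R=\lceil211\log_2k\rceil$ and large $k$, this exceeds $16Rp_x$. By Lemmas~\ref{frag} (with $\ell=n$) and~\ref{spread}, with probability at least $1/2$ some possible value of $S$ has all but
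\[
nk^{-211}+10kn2^{-k/L}\le2nk^{-211}
\]
of its blocks realized.

For each realized block of this value choose one realizing variable, and give it its label as its value. Give all other variables the value $00$. The result is a packing. Each missing block adds $O(L)$ to its deficit, and the $m-\bar m$ unused clauses add $O(L)$ in total. So the deficit is at most $nk^{-210}=n/N_0^{15}$. The distance between its two assignments is within $2nk^{-211}$ of $2\ell_1$. This proves Proposition~\ref{approx}.\qed

\subsection{Exact solutions: proof of Proposition~\ref{repair}}

We measure a set of pairs by how long it survives fresh tests. Comparing the effect of fixing variables with that of adding random clauses goes back to Friedgut \cite{Friedgut}. Survival times under fresh clauses are used in \cite{OpenAI,Zakharov} to prove that thresholds exist, which for $k$-SAT was first shown by Carenini \cite{Carenini}. Closest to our purpose, Panchenko \cite{Panchenko} uses them to pass from $o(n)$ violated clauses to satisfiability in $k$-SAT. Here we must remove a deficit that is linear in $n$, for two assignments at once, while staying near $\Q$. We do so by iterating the following lemma.

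\begin{lemma}\label{step}
Let $k$ be sufficiently large, $d\le2L$, and $n$ large in terms of $k$. Let $N$ be an integer with $N_0\le N\le n^{1/15}$, and let $\Q\subseteq\Omega$ be nonempty. Suppose that with probability $p$ the instance $\Phi_N$ has a packing in $\Q$ of deficit at most $n/N^{15}$. Then, with probability at least $p-2/N$, the instance $\Phi_{2N}$ has a packing within distance $n/N$ of $\Q$ whose deficit is at most $n/N^{16}$.
\end{lemma}

Until this lemma is proved, $k,d,n,N,\Q$ are as in its statement. Put $\lambda=N^{-9}$ and $M=\lfloor n/N\rfloor-\lfloor n/(2N)\rfloor$, so that $n/(3N)\le M\le n/N$. Given independent tests $C_1,\dots,C_M$, let $T(\sigma)$ be the largest $t\le M$ such that $\sigma$ meets $C_1,\dots,C_t$. For $f:\Omega\to[0,1]$ define
\[
W(f)=\E\max\Big\{1,\ \max_\sigma f(\sigma)e^{\lambda T(\sigma)}\Big\}.
\]
The expectation is over $C_1,\dots,C_M$ only, so $W$ is a deterministic functional.

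\begin{lemma}\label{W}
\begin{itemize}
\item[(i)] $W$ is monotone, $W(\max(f,f'))\le W(f)+W(f')$, and $W(tf)\le1+tW(f)$ for $t\in[0,1]$.
\item[(ii)] If $C$ is a random test and $\one_C$ indicates the pairs that meet it, then $\Pr[W(f\one_C)\le W(f)/2]\le2\lambda$.
\item[(iii)] If $\phi:\Omega\to\Omega$ flips one fixed bit, then $W(f\circ\phi)\le e^3W(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is immediate.

For (ii), add a test $C_{M+1}$ and define $T'$ from $C_2,\dots,C_{M+1}$. If $\sigma$ fails $C_1$, then $f(\sigma)e^{\lambda T(\sigma)}\le1$. Otherwise $T(\sigma)\le1+T'(\sigma)$. Hence $\E\,W(f\one_C)\ge e^{-\lambda}W(f)$. Now apply Markov's inequality to $W(f)-W(f\one_C)\ge0$.

For (iii), let the bit belong to the variable $v$. Define $W^-$ like $W$, with tests conditioned to avoid $v$, so that $W^-(f\circ\phi)=W^-(f)$. The number $K$ of tests containing $v$ is binomial with mean at most $kM/n\le1$. Thus $W(f)\ge\Pr[K=0]\,W^-(f)\ge e^{-2}W^-(f)$. Deleting these $K$ tests and appending $K$ new ones that avoid $v$ lowers each $T(\sigma)$ by at most $K$. Thus $W(f\circ\phi)\le\E[e^{\lambda K}]\,W^-(f\circ\phi)\le e\,W^-(f)$.
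\end{proof}

The next lemma says that prescribing the sum on a random tuple rarely reduces $W$ by much. It holds for every $f$.

\begin{lemma}\label{pin}
Let $f:\Omega\to[0,1]$ and $z\in\{0,1\}^2$, and let $y$ be a uniform $(k-1)$-tuple of variables. Then
\[
\Pr\big[W(f\one_{\sigma(y)=z})<e^{-2k}W(f)\big]\le5N^{-3}.
\]
\end{lemma}

\begin{proof}
\emph{Fixing} $v$ to $\tau$ means replacing $f$ by $f\one_{\sigma(v)=\tau}$. Call this \emph{expensive} if it divides $W$ by more than $4$ when $\tau=00$, or by more than $2k$ when $\tau\in\{10,01\}$. Let $\alpha_\tau$ be the fraction of variables that are expensive to fix to $\tau$.

A pair that meets a test $C$ has value $00$ on one of its first two slots. If both of those variables are expensive to fix to $00$, then $W(f\one_C)\le W(f)/2$ by Lemma~\ref{W}(i). The same conclusion holds if $C$ has demand $\tau$ and all its variables are expensive to fix to $\tau$. By Lemma~\ref{W}(ii), for every $f$,
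\[
\alpha_{00}^2\le2\lambda,\qquad\alpha_{10}^k\le4\lambda,\qquad\alpha_{01}^k\le4\lambda .
\]

Split $y$ into two parts, each of length at least $k/3$. If the first coordinate of $z$ is $1$, fix to $10$ the first variable of the first part for which this is not expensive. Then, if the second coordinate of $z$ is $1$, do the same in the second part with $01$ and the updated function. Each search fails with probability at most $(4\lambda)^{1/3}$.

Finally fix the variables in all remaining positions to $00$, one at a time. Take a union bound over the at most $k^2$ choices of the selected positions. For each fixed choice the remaining entries are independent and uniform. So the probability that the searches succeed and one of these last steps is expensive is at most $k^3(2\lambda)^{1/2}$.

The total failure probability is at most $5N^{-3}$. If nothing fails, we have enforced $\sigma(y)=z$ and divided $W$ by at most $(2k)^24^k\le e^{2k}$.
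\end{proof}

We need a much smaller failure probability, and obtain it by offering $\nu=40$ alternatives.

\begin{lemma}\label{switch}
Let $\omega_1,\dots,\omega_\nu$ be independent random objects, and let $\omega_i$ determine two sets $X_i,Y_i\subseteq\Omega$. Let $n_1,\dots,n_\nu\ge0$ have sum at most $N$. Suppose that for every $f:\Omega\to[0,1]$, every $i$ and each $Z\in\{X_i,Y_i\}$,
\begin{equation}\label{hyp}
\Pr\big[W(f\one_Z)<e^{-2kn_i}W(f)\big]\le10\,n_iN^{-3}.
\end{equation}
Then for every $f$, with probability at least $1-(5\nu/N)^\nu$, there is an $i$ with
\begin{equation}\label{sw}
W\Big(f\one_{Y_i}\prod_{j\ne i}\one_{X_j}\Big)\ge e^{-2kN^2}\,W\Big(f\prod_j\one_{X_j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take $N$ independent copies of each $\omega_i$. A \emph{selection} chooses one copy for each $i$. It is \emph{bad} if \eqref{sw} fails for all $i$. We bound the expected number of bad selections.

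For each partial selection, with index set $J\subsetneq[\nu]$, perform the following scan. Let $i_0$ be the least index outside $J$. Start from $f\prod_{j\in J}\one_{X_j}$, and go through all copies of all $\omega_i$ with $i\notin J$ in a fixed order. At each copy, multiply the current function by $\one_{Y_i}$ if $i=i_0$, and by $\one_{X_i}$ otherwise. If this would divide $W$ by more than $e^{2kn_i}$, \emph{reject} the copy instead and leave the function unchanged.

The whole scan divides $W$ by at most $e^{2kN^2}$. By monotonicity, any completion of the partial selection that uses no rejected copy satisfies \eqref{sw} with $i=i_0$.

By \eqref{hyp}, the conditional rejection probabilities in a scan are bounded by deterministic numbers whose sum is at most $10/N$. So the scan rejects at least $4\nu$ copies with probability at most $(10/N)^{4\nu}\le N^{-2\nu}$. There are at most $(2N)^\nu$ scans.

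Suppose that every scan rejects fewer than $4\nu$ copies. Any bad selection can be built from the empty one in $\nu$ steps, each of which adds a copy rejected by the scan of the current partial selection. There are then at most $(4\nu)^\nu$ bad selections. Hence the expected number of bad selections is at most $(4\nu)^\nu+N^\nu(2N)^\nu N^{-2\nu}\le(5\nu)^\nu$. Each of the $N^\nu$ selections is distributed as $(\omega_1,\dots,\omega_\nu)$, and the lemma follows.
\end{proof}

Now let $\Psi=\Phi_{2N}$, and define the random function
\[
g(\sigma)=\begin{cases}\exp\big(-N^3\defi(\sigma)-\dist(\sigma,\Q)\big)&\text{if $\sigma$ is a packing of $\Psi$,}\\0&\text{otherwise.}\end{cases}
\]
For a clause $a$ of $\Psi$ and a coordinate $c\in\{1,2\}$, let $U_{a,c}$ be the set of $\sigma$ for which $\sigma(a)$ is below the demand in coordinate $c$.

\begin{lemma}\label{local}
For each fixed clause index $a$ and coordinate $c$, with probability at least $1-N^{-18}$,
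\begin{equation}\label{good}
W(g\one_{U_{a,c}})\le e^{-N}\max\{W(g),e^{N^3}\}.
\end{equation}
\end{lemma}

\begin{proof}
We treat $c=1$, the other case being identical, and write $U=U_{a,1}$.

\emph{Step 1: choosing variables of $a$.}
Consider $\nu$ of the first $2\nu$ slots of $a$, holding the variables $v_1,\dots,v_\nu$. Call this set of slots \emph{clean} if
\begin{itemize}
\item each $v_i$ occurs exactly once in $a$, and occurs in no test other than $a$;
\item in every clause other than $a$, at most one slot holds one of $v_1,\dots,v_\nu$.
\end{itemize}
A \emph{collision} is a pair of slots of $a$ holding the same variable, or a pair of slots of one other clause that both hold variables of $a$. The expected number of pairs of distinct collisions is at most $C(k)n^{-2}\le N^{-20}$, where $C(k)$ depends only on $k$. The probability that $\nu-2$ distinct variables from the first $2\nu$ slots of $a$ occur in tests other than $a$ is at most $4^\nu(k/N)^{\nu-2}\le N^{-20}$. A single collision is removed by discarding at most two slots of $a$. So a clean set exists with probability at least $1-2N^{-20}$.

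\emph{Step 2: leaving their neighbours random.}
Fix one of the at most $4^\nu$ sets of slots. Expose the clause $a$, all tests, the slots occupied by each $v_i$, and all clauses that contain no $v_i$. This determines whether the set is clean; suppose that it is. Let $n_i$ be the number of ordinary clauses other than $a$ that contain $v_i$, and let $D=\sum_in_i$. What remains unexposed is one $(k-1)$-tuple in each of these $D$ clauses. The tuples are independent and uniform on $[n]\setminus\{v_1,\dots,v_\nu\}$. Let $\omega_i$ be the list of the $n_i$ tuples that accompany $v_i$.

Comparison with a $\mathrm{Bin}(km,\nu/n)$ variable gives
\begin{equation}\label{moment}
\E\big[4^D\one_{\text{clean}}\big]\le e^{3\nu d}\le k^{6\nu}.
\end{equation}
Assume for now that $D\le N$. Let $z$ assign an element of $\{0,1\}^2$ to each of the $D$ tuples. Let $X_i$ be the set of $\sigma$ whose sums on the tuples in $\omega_i$ are those given by $z$. Define $Y_i$ in the same way, with the first coordinate of each prescribed sum replaced by $0$. Conditioning a tuple to avoid $v_1,\dots,v_\nu$ at most doubles probabilities. So $n_i$ applications of Lemma~\ref{pin} verify \eqref{hyp}.

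Let $g_z(\sigma)$ be the result of evaluating $g(\sigma)\one_U(\sigma)$ with the sums on the unexposed tuples replaced by $z$. The function $g_z$ depends only on the exposed data, and
\begin{equation}\label{decomp}
g\one_U=\max_z\ g_z\prod_j\one_{X_j}.
\end{equation}

\emph{Step 3: covering $a$.}
Suppose that $g_z(\sigma)>0$ and $\sigma=(A,B)\in Y_i\cap\bigcap_{j\ne i}X_j$. As $\sigma\in U$, the assignment $A$ vanishes on $a$. Let $\phi_i$ flip the bit $A(v_i)$. In $\phi_i\sigma$, the first coordinate of the sum is exactly $1$ on $a$ and on every other clause containing $v_i$; those other clauses are ordinary. All remaining sums are the ones used in evaluating $g_z(\sigma)$. So $\phi_i\sigma$ is a packing, and its deficit is at least $1$ less than the deficit used in $g_z(\sigma)$. Its distance from $\Q$ is larger by at most $1$. Therefore
\[
g_z\one_{Y_i}\prod_{j\ne i}\one_{X_j}\le e^{1-N^3}\,g\circ\phi_i .
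\]
By Lemma~\ref{W}, the value of $W$ on the left side is at most $1+e^{4-N^3}W(g)$, for every $i$.

Suppose that the conclusion of Lemma~\ref{switch} holds with $f=g_z$ for all $4^D$ choices of $z$. Then \eqref{decomp} gives
\[
W(g\one_U)\le4^Ne^{2kN^2}\big(1+e^{4-N^3}W(g)\big),
\]
which implies \eqref{good}. By \eqref{moment}, the probability that some clean set has $D>N$, or fails this supposition, is at most
\[
4^\nu k^{6\nu}\big(4^{-N}+(5\nu/N)^\nu\big)\le2N^{-20}.
\]
Here we used $\nu=40$ and $800k^6\le N^{1/2}$. Together with Step 1, the failure probability is at most $4N^{-20}\le N^{-18}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{step}]
The instance $\Phi_N$ consists of $\Psi$ and $M$ further tests, which we take as $C_1,\dots,C_M$. Put $j=\lfloor n/N^{15}\rfloor\ge1$. With probability at least $p-1/N$, the instance $\Psi$ is such that the event in the hypothesis has conditional probability at least $1/N$. On that event, some $\sigma$ with $g(\sigma)\ge e^{-N^3j}$ meets all but at most $j$ of the further tests.

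The tests are exchangeable. So with conditional probability at least $N^{-1}\binom Mj^{-1}$, some $\sigma$ with $g(\sigma)\ge e^{-N^3j}$ meets the first $M-j$ of them. Since $\binom Mj\le(2eN^{14})^j\le e^{Nj}$, for such $\Psi$ we get
\[
\ln W(g)\ge\lambda(M-j)-N^3j-Nj-\ln N\ge\frac n{3N^{10}}-\frac{2n}{N^{12}}\ge N^3 .
\]

Call $(a,c)$ \emph{good} if \eqref{good} holds. There are at most $2n$ pairs $(a,c)$. By Lemma~\ref{local} and Markov's inequality, with probability at least $1-1/N$ all but $2nN^{-17}$ of them are good. Fix a $\Psi$ with this property and with $\ln W(g)\ge N^3$.

Let $\sigma^*$ maximize $g(\sigma)e^{\lambda T(\sigma)}$, and let $Z$ be the maximum. Let $G$ be the number of good $(a,c)$ with $\sigma^*\in U_{a,c}$. Averaging over the further tests,
\[
\E[ZG]\le\sum_{(a,c)\text{ good}}W(g\one_{U_{a,c}})\le2ne^{-N}W(g),
\qquad
\E[Z\one_{Z>1}]\ge W(g)-1\ge W(g)/2 .
\]
So some outcome has $Z>1$ and $G\le4ne^{-N}$. Because $Z>1$, the pair $\sigma^*$ for this outcome is a packing of $\Psi$ with $\dist(\sigma^*,\Q)\le\lambda M\le n/N$. Its deficit is at most $4ne^{-N}+2nN^{-17}\le nN^{-16}$.
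\end{proof}

\begin{proof}[Proof of Proposition~\ref{repair}]
Put $N_i=2^iN_0$, and note that $n/N_{i-1}^{16}\le n/(2N_i^{15})$. We can thus apply Lemma~\ref{step} with $N_0,N_1,\dots$ in turn, each time replacing the current set by its $n/N_i$-neighbourhood. Let $N$ be the first $N_i$ that is at least $n^{1/100}$. With probability at least $1/2-4/N_0\ge1/4$, the instance $\Phi_N$ has a packing in the current set with deficit at most $n/(2N^{15})$.

We now raise this probability to $1-o(1)$. The instance $\Phi_N$ consists of at most $n$ independent clauses. Apply the bounded differences inequality \cite{McD} to its Hamming distance from the event just described. W.h.p.\ $\Phi_N$ differs in at most $n^{0.6}$ clauses from an instance that has such a packing. Also, w.h.p.\ no variable occupies more than $\ln n$ slots of $\Phi_N$. Take that packing, and set to $00$ all variables in the differing clauses of $\Phi_N$. This gives a packing of $\Phi_N$. It changes at most $n^{2/3}$ bits, and raises the deficit by at most $n^{2/3}\le n/(2N^{15})$. After enlarging the current set by $n^{2/3}$, the hypothesis of Lemma~\ref{step} therefore holds at $N$ with $p=1-o(1)$.

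Continue until the lemma has been applied with the first $N_i>n^{1/16}$. These steps lose at most $4/N=o(1)$ in probability. The final deficit is less than $1$, hence $0$. The total distance from $\Q$ is at most $2n/N_0+n^{2/3}\le3n/N_0$.
\end{proof}

\section{Remarks}\label{sec:rem}

We first derive the consequences for the support of the overlap distribution.

\begin{proof}[Proof of Theorem~\ref{gaps}]
(a) Let $I$ be the number of isolated variables; w.h.p.\ $I\ge2m$. Suppose that $\Phi$ is satisfiable, since otherwise there is nothing to prove. The distances between solutions, measured on the non-isolated variables, form a set $\mathcal D\subseteq[0,2m]$ that contains $0$. The full set of distances is $\mathcal D+\{0,\dots,I\}$, which consists of consecutive integers. If $d\le L-\ln L-1$, then $e^{-d}\ge eL/k>2r$.

(b) Since $\theta(e)=1/e$, both $kr_k(1-2e/k)$ and $kr_k(1-k^{-2})$ equal $(\frac e{e-1}+o_k(1))L$. So Theorem~\ref{main}(b) applies to these two overlaps. For $q=1-4/(kL)$ we have $b=2/L$, and
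\[
d\,(1-2/k-b/2)\ge L+\ln L+1-o_k(1)>L+\ln L+1-\ln2=\ln(ek/b).
\]
By Lemma~\ref{first}(ii), this overlap is avoided.

(c) The function $-\ln(et)/t$ decreases strictly from $\infty$ to $0$ on $(0,1/e]$. For $b$ near $1$, let $t(b)$ be the point where it equals $b(2-b)$. Its value at $t=1/(1+e)$ is $(1+e)\ln(1+1/e)>1$, so $t(1)>1/(1+e)$. Hence the condition in \eqref{middle} holds at $t(b)$ for $b$ near $1$, and there $\theta(b)=t(b)$. Numerically, $\theta(1)\approx0.2785$.

As $b(2-b)$ has a strict maximum at $1$, the function $\theta$ has a strict local minimum there. Fix $b'<1$ with $\theta(b')>\theta(1)$, and let $c_2=1/(1-\theta(b'))\le\frac e{e-1}$. Let $q_1,\dots,q_5$ correspond to $b=e,\ 1,\ b',\ 2/L,\ 1/(2k)$. Theorem~\ref{main} handles $q_2$ and $q_3$, and part (b) handles the other three.
\end{proof}

Theorem~\ref{main} requires large $k$. For $k=3$, the lower bound of \cite{IN} is $r_{lb}(q)=\frac16\min\{(1-q)^{-2}-1,\,1\}$, which by convexity is at most $\min(q,1/6)$. It can be improved by an elementary argument.

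\begin{proposition}
Let $k=3$ and $q\in(0,1)$. If
\[
r<\max\Big\{\min\Big(q,\frac16\Big),\ \min\Big(\frac13\ln\frac1{1-q},\,0.546\Big)\Big\},
\]
then w.h.p.\ there are two solutions at distance $(1-q)n+O(\ln n)$.
\end{proposition}

\begin{proof}
For $r<0.546$ the instance is w.h.p.\ satisfiable \cite[Theorem 1]{KM}. If $e^{-3r}>1-q$, it suffices to flip isolated variables.

Now let $r<\min(q,1/6)$. The hypergraph is subcritical, so w.h.p.\ all but $o(n)$ variables lie in hypertree components of size $O(\ln n)$ \cite{SS}. A hypertree with at least one clause has a $3$-colouring in which every clause sees all three colours. Each colour class is a solution of the component, and the two largest classes differ on at least $2/3$ of its variables. Switch the components one at a time, including the isolated variables. The distance grows in steps of $O(\ln n)$ from $0$ to at least $(e^{-3r}+\frac23(1-e^{-3r})-o(1))n\ge(1-r-o(1))n$, which exceeds $(1-q)n$.
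\end{proof}

Together with Lemma~\ref{first}(i), this places the threshold for $k=3$ at $q+O(q^2)$ as $q\to0$, whereas $r_{lb}(q)\sim q/3$.

\section{Conclusions}

For large $k$, we have determined the $q$-overlap threshold to leading order at every $q$, and shown that the overlap distribution has discontinuous support from about $(\ln k)/k$ up to about $\frac e{e-1}(\ln k)/k$. These statements concern which overlaps occur. They do not describe the overlap of two typical solutions.

We have not made $k_0$ explicit, and the existence of a gap for small $k$, in particular $k=3$, remains open. It would also be interesting to find the second-order term of the density at which the first gap appears. Theorem~\ref{gaps} places $kr-\ln k$ at that density between $-\ln\ln k-1$ and $\ln\ln k+2$.

\begin{thebibliography}{99}

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang (2021): \emph{Improved bounds for the sunflower lemma}. Annals of Mathematics 194, pp.~795--815.

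\bibitem{BD} Y. Boufkhad and O. Dubois (2011): \emph{Second moment method for a family of boolean CSP}. arXiv:1107.2737.

\bibitem{Carenini} G. Carenini (2026): \emph{A polynomial scaling window for random $k$-SAT and a proof of the satisfiability conjecture}. ECCC Report TR26-229.

\bibitem{DMMZ} H. Daud\'e, M. M\'ezard, T. Mora and R. Zecchina (2005): \emph{Pairs of SAT assignments in random Boolean formulae}. arXiv:cond-mat/0506053.

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan and J. Park (2021): \emph{Thresholds versus fractional expectation-thresholds}. Annals of Mathematics 194, pp.~475--495.

\bibitem{Friedgut} E. Friedgut, with an appendix by J. Bourgain (1999): \emph{Sharp thresholds of graph properties, and the $k$-SAT problem}. Journal of the American Mathematical Society 12, pp.~1017--1054.

\bibitem{IN} G. Istrate and R. Negrea (2023): \emph{$q$-Overlaps in the random exact cover problem}. Proceedings of FROM 2023, arXiv:2309.13797.

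\bibitem{KM} V. Kalapala and C. Moore (2008): \emph{The phase transition in exact cover}. Chicago Journal of Theoretical Computer Science, article 5, arXiv:cs/0508037.

\bibitem{KSM} S. Knysh, V. N. Smelyanskiy and R. D. Morris (2004): \emph{Approximating satisfiability transition by suppressing fluctuations}. arXiv:cond-mat/0403416.

\bibitem{McD} C. McDiarmid (1989): \emph{On the method of bounded differences}. In: Surveys in Combinatorics, Cambridge University Press, pp.~148--188.

\bibitem{MMZ} M. M\'ezard, T. Mora and R. Zecchina (2005): \emph{Clustering of solutions in the random satisfiability problem}. Physical Review Letters 94, 197205.

\bibitem{Moore} C. Moore (2016): \emph{The phase transition in random regular exact cover}. Annales de l'Institut Henri Poincar\'e D 3, pp.~349--362.

\bibitem{MM} T. Mora and M. M\'ezard (2006): \emph{Geometrical organization of solutions to random linear Boolean equations}. arXiv:cond-mat/0609099.

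\bibitem{OpenAI} OpenAI (2026): \emph{A limiting satisfiability threshold for every fixed clause size}. Preprint, github.com/openai/math.

\bibitem{Panchenko} D. Panchenko (2026): \emph{The satisfiability threshold for random $K$-SAT and the zero-temperature M\'ezard--Parisi formula}. arXiv:2611.35973.

\bibitem{PP} J. Park and H. T. Pham (2024): \emph{A proof of the Kahn--Kalai conjecture}. Journal of the American Mathematical Society 37, pp.~235--243.

\bibitem{RSZ} J. Raymond, A. Sportiello and L. Zdeborov\'a (2007): \emph{Phase diagram of the 1-in-3 satisfiability problem}. Physical Review E 76, 011101.

\bibitem{SS} J. Schmidt-Pruzan and E. Shamir (1985): \emph{Component structure in the evolution of random hypergraphs}. Combinatorica 5, pp.~81--94.

\bibitem{Zakharov} P. Zakharov (2026): \emph{Threshold existence for random NAE-$k$-SAT and random hypergraph $2$-colourability}. arXiv:2611.01338.

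\end{thebibliography}

\end{document}
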